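# Active Model Selection with Shared Tests: The Worst-Case Budget, up to Logarithms, for Any Finite Set of Classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner that pays for each feature value must decide which tests to run on which examples. The "coins problem" of Madani, Lizotte and Greiner studies this decision for independent models that are probed separately. We treat the extension they left open, where the candidates are $n$ arbitrary binary classifiers that share tests. We assume finitely many test outcomes and free labels, and allow arbitrary test costs. The budget needed for regret $\epsilon\le 1/100$ under the worst prior is, up to factors polylogarithmic in $n$,
$$W/\epsilon^2+R/\epsilon .$$
Both $W$ and $R$ are query complexities of a *single* example. Strategies that test each example without regard to the results on the others need $R/\epsilon^2$, up to similar factors, and this can be polynomially larger. We then consider decision trees with $N$ leaves in total, when every combination of test outcomes is possible. Here $W$ and $R$ agree up to factors polylogarithmic in $N$, and a polynomial-time strategy comes within a factor $O(\log^{3.5}N)$ of the best worst-case regret at every budget.

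## 1 Introduction

Sample complexity is usually counted in examples. In many studies, however, the examples and their labels are already at hand, and the expense lies in measuring them. A hospital may hold a bank of diagnosed tissues, a price list of tests, and several proposed diagnostic rules. It wants to find the most accurate rule. It could run all tests on each tissue, or follow a fixed protocol that skips unnecessary tests, or let the results on one tissue guide its purchases on the next. How much money does each approach need?

Madani, Lizotte and Greiner [MLG04] opened their paper with this kind of question. To make progress they replaced each rule by a coin whose head probability is the rule's accuracy. They noted what this leaves out. Real classifiers, such as decision trees, share features, so one purchase informs the learner about many candidates. They proposed selection among such classifiers as future work.

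There is a second difference. A coin is opaque, while a classifier is a known function. The learner may evaluate it partially, infer its prediction from tests that it does not read, or guess the prediction cheaply and correct the guess on a subsample. A lower bound must allow for all of these, and an optimal strategy may need them.

We solve the worst-case form of this problem up to logarithmic factors. The results are for finitely many binary classifiers, finite outcome sets and free labels. They concern the worst prior, and do not approximate the optimal strategy for a given prior. Our main contributions are:

**1.** A formula for the required budget, valid for every set of candidates and all test costs. The upper and lower bounds differ by a factor polylogarithmic in the number of candidates, whatever the number of tests and outcomes.

**2.** A corresponding formula for non-contingent strategies. Together, the two formulas say when dynamic testing helps, and by how much.

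**3.** For explicitly given decision trees over unrestricted test outcomes, a polynomial-time strategy whose worst-case regret is within a polylogarithmic factor of optimal.

Section 2 defines the problem and states the results. Section 3 gives examples and proves the lower bounds. Section 4 presents and analyses the algorithms, and Section 5 discusses related work.

## 2 The Shared-Tests Problem

An instance consists of:

• Tests $j=1,\dots,d$, where test $j$ has a finite outcome set $X_j$ and a cost $c_j>0$. The cost of a set of tests is the sum of their costs.

• A known set $X\subseteq X_1\times\dots\times X_d$ of possible tissues.

• Known candidates $h_1,\dots,h_n:X\to\{\pm1\}$, with $n\ge2$.

Labeled tissues $(x,y)$ are drawn independently from an unknown *population* $P$ on $X\times\{\pm1\}$. Labels are free, but seeing $x_j$ on a tissue costs $c_j$. The accuracy of candidate $i$ is $\Theta_i=P(h_i(x)=y)$, and the regret of choosing it is $\max_k\Theta_k-\Theta_i$. Throughout, $\log$ has base 2 and all implied constants are absolute.

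### 2.1 Strategies

A deterministic strategy with budget $b$ is a finite tree. Each internal node reads a label or buys a test on a named tissue, and each leaf names a candidate. No branch may cost more than $b$. The strategy may interleave tissues and return to old ones. A randomized strategy is a finite mixture of deterministic ones. Since only finitely many tissues are involved, we may assume that all their labels are read at the start.

The regret of a strategy is the expected regret of its choice. Let $r^*(b)$ be the infimum, over strategies with budget $b$, of the maximum regret over all $P$. Let $B(\epsilon)$ be the infimum of the budgets at which some strategy has regret at most $\epsilon$ for every $P$.

These quantities have a Bayesian reading. Bayes regret is bilinear in the strategy and the prior, and is continuous on the compact convex set of priors over $P$. By the minimax theorem [Fan53], $r^*(b)$ is therefore the optimal regret in the sense of [MLG04] under the worst prior.

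A strategy is *non-contingent* if, once its random choices and the labels are fixed, its purchases on each tissue depend only on earlier results from that same tissue. Let $B_{\rm nc}(\epsilon)$ be the analogue of $B(\epsilon)$ for these strategies.

### 2.2 Two Single-Tissue Costs

Only differences between candidates matter. Put $f_i=(h_i-h_1)/2$, so that $\Theta_i-\Theta_1=E[y f_i(x)]$. For $i\ge2$ and $\sigma=\pm1$, let $g_{i,\sigma}(x)$ be the indicator that $f_i(x)=\sigma$. Then $f_i=g_{i,+}-g_{i,-}$. We call these $m=2(n-1)$ Boolean functions the *bits*. We assume that some bit is non-constant, since otherwise no test is needed.

A *protocol* is a decision tree, possibly randomized, that buys tests on one tissue and then guesses every bit. Its cost is the largest cost of a branch.

**The cost $R$** is the least cost of a randomized protocol that, on every $x\in X$, guesses all bits correctly with probability at least $2/3$. This is the usual randomized query complexity, with costs.

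**The cost $W$** measures how hard it is to guess most bits on most tissues. Let $\mu$ be a distribution on $X$ and $w$ a distribution on the bits. Define
$$e(S)=\max_{\mu,w}\ \min_{\text{protocols of cost}\le S}\ \Pr_{x\sim\mu,\ g\sim w}[\text{the guess for } g(x)\text{ is wrong}],\qquad W=\sup_{S>0}S\,e(S).$$
Here $x$ and $g$ are independent. The protocol may depend on $\mu$ and $w$, but it does not know which $g$ will be checked. Since $e(S)=0$ for $S\ge\sum_jc_j$, the cost $W$ is finite. Both $R$ and $W$ are positive.

### 2.3 The Required Budget

**Theorem 1** *For every instance and every $0<\epsilon\le1/100$, with $I=\lceil\log\min(n,1/\epsilon)\rceil$,*
$$\Omega\!\left(\frac W{\epsilon^2}+\frac R{\epsilon\log n}\right)\ \le\ B(\epsilon)\ \le\ O(I^2\log n)\left(\frac W{\epsilon^2}+\frac R\epsilon\right).$$

**Theorem 2** *For every instance and every $0<\epsilon\le1/100$,*
$$\Omega\!\left(\frac R{\epsilon^2\log n}\right)\ \le\ B_{\rm nc}(\epsilon)\ \le\ O\!\left(\frac{R\log n}{\epsilon^2}\right).$$

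Up to logarithms, contingency thus saves a factor $\min(R/W,1/\epsilon)$.

These two theorems make no claim about running time. For the next one, the outcome sets are listed and the candidates are given as decision trees. Each internal node names a test and partitions its outcomes among two or more children.

**Theorem 3** *Suppose that $X=X_1\times\dots\times X_d$ and that the candidates are decision trees with $N$ leaves in total. Then $R=O(W\log^6N)$. The Greedy-Robin strategy of Section 4.2 takes polynomial time per purchase, and for every budget $b$ and every population its regret is at most $O(\log^{3.5}N)\,r^*(b)$.*

## 3 Problem Structure and Lower Bounds

We begin with three elementary properties.

**Proposition 4**
**1.** *For every $w$ and $\gamma>0$, some randomized protocol of cost at most $W/\gamma$ has $w$-weighted error at most $\gamma$ on every $x$.*
**2.** *For $0<\gamma\le1/2$, some randomized protocol of cost $O(R\log(1/\gamma))$ errs on each bit with probability at most $\gamma$, on every $x$.*
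**3.** *$W=O(R)$ and $R\le 6nW$.*

*Proof.* We have $e(W/\gamma)\le\gamma$, and only finitely many deterministic protocols never repeat a test. Part 1 follows by the minimax principle [Yao77]. By Hoeffding's inequality, the majority of $k$ runs of the protocol defining $R$ errs on each bit with probability at most $\exp(-k/18)$. This gives part 2. It also gives $e(S)\le\exp(-\lfloor S/R\rfloor/18)$, so $W=O(R)$. Finally, part 1 with uniform $w$ and $\gamma=1/(3m)$ gives $R\le3mW$. ∎

**Example 1: Coins.** Let $X=\{\pm1\}^n$ and $h_i(x)=x_i$, with unit costs. Buying test $i$ on a fresh tissue flips coin $i$. Take $\mu$ and $w$ uniform. A protocol of cost $(n-1)/2$ leaves at least half of the tests $2,\dots,n$ unread. For each unread $i$, one of the bits $g_{i,\pm}$ is a fair coin even given $x_1$. Hence $e((n-1)/2)\ge1/8$, and both $W$ and $R$ are of order $n$. ∎

The next two examples use one observation. Suppose that at most one bit equals 1 on any tissue, and that each bit alone can be computed at cost $s$. Then $W\le s$. Indeed, with cost $S$ we can compute the $\lfloor S/s\rfloor$ bits most likely to equal 1 and guess 0 for the rest, each of which equals 1 with probability at most $s/S$.

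**Example 2: Exclusive Findings.** Let $X$ consist of the zero vector and the unit vectors in $\{0,1\}^d$, with unit costs. Let $h_1\equiv-1$, and let $h_{j+1}(x)=+1$ exactly when $x_j=1$. Then $W\le1$. On the zero vector, the protocol defining $R$ must buy each test with probability at least $1/3$, so $R\ge d/3$. Up to logarithms, the budget is $1/\epsilon^2+d/\epsilon$ with contingency and $d/\epsilon^2$ without it. The candidates are stumps, so the bound on $R$ in Theorem 3 needs its assumption on $X$. ∎

Contingency can also help when all combinations of outcomes are possible. The following construction is a large-alphabet variant of the pointer functions of [GPW15, ABB+17].

**Example 3: Pointers.** Arrange $d=k^2$ unit-cost tests in a $k\times k$ array, with $k\ge3$. Each outcome is a blank, a mark, or a list of $k$ row numbers, and $X$ is the full product. Let $h_1\equiv-1$. Let $h_{j+1}=+1$ exactly when column $j$ has just one non-blank entry, that entry is a list $(r_1,\dots,r_k)$, and entry $(r_{j'},j')$ is a mark for every $j'\ne j$.

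A column that succeeds contains no mark and forces a mark in every other column. So at most one bit is 1, and $W\le2k$.

To bound $R$, choose $r_1,\dots,r_k$ and a column $J$ independently and uniformly. Put the list at $(r_J,J)$, marks at the other positions $(r_j,j)$, and blanks elsewhere. Until a deterministic protocol finds the list, it runs as it would if the list were a mark, and that run is independent of $J$.

Suppose the run makes at most $k^2/100$ purchases. At most $k/10$ columns receive more than $k/10$ purchases. In any column, the first $k/10$ purchases find the mark with probability at most $1/10$. The run therefore finds at most $k/5$ marks on average, and the protocol identifies $J$ with probability at most $1/5+1/k<2/3$. Hence $R>k^2/100$. For $\epsilon\le\min(1/k,1/100)$, contingency saves a factor $\sqrt d$, up to logarithms. ∎

### 3.1 From Many Tissues to One

In the rest of this section, fix a strategy with budget $b>0$ and regret at most $\epsilon\le1/100$ for every $P$. Put $\eta=32\epsilon<1/3$. We will turn this strategy into cheap protocols.

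Let $\mu$ be a distribution on $X$. For a bit $g$, let $p_g\le1/2$ be the probability of its rarer value. If $p_g>0$, let $\alpha$ and $\beta$ be $\mu$ conditioned on the rarer value and on the other value, respectively.

For a deterministic protocol $T$, let $c_\mu(T)$ be its expected cost. Let $C$ be the set of tissues that reach the same leaf as $x\sim\mu$, and put $L_{g,T}=\alpha(C)/\mu(C)$. Then $EL_{g,T}=1$, and $p_gL_{g,T}$ is the posterior probability of the value that was rarer.

**Lemma 5** *For every $\mu$ there are weights $\Lambda(T)\ge0$ with $\sum_T\Lambda(T)c_\mu(T)\le b$ such that every bit with $p_g>0$ satisfies*
$$\sum_T\Lambda(T)\,E(L_{g,T}-1)^2\ge\frac1{8\eta^2},\tag1$$
$$\sum_T\Lambda(T)\left(1-E\sqrt{L_{g,T}}\right)\ge\frac1{48\eta}.\tag2$$
*For a non-contingent strategy, the right side of (2) may be replaced by $1/(256\eta^2)$.*

*Proof.* Run the strategy on the population $P_0$ in which $x\sim\mu$ and $y$ is an independent fair sign. Fix the strategy's random choices, all labels, and all tissues except the $t$-th. The purchases on tissue $t$ then form a deterministic protocol $T_t$, which is independent of that tissue. Let $\Lambda(T)$ be the expected number of $t$ with $T_t=T$. The cost bound follows by linearity of expectation.

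Fix $g=g_{i,\sigma}$ with $p_g>0$. We have $\sigma f_i=1$ where $g=1$, and $\sigma f_i\le0$ elsewhere. Hence
$$|E_\alpha f_i-E_\mu f_i|=(1-p_g)\,|E_\alpha f_i-E_\beta f_i|\ge1/2 .$$
For $s=\pm1$, define a population $P_s$ with a fair label. It draws $x$ from $\mu'=(1-\eta)\mu+\eta\alpha$ when $y=s$, and from $\mu$ otherwise. Under $P_+$ we have $|\Theta_i-\Theta_1|\ge\eta/4=8\epsilon$.

The population $P_-$ is $P_+$ with its labels negated. So the regrets of any candidate under $P_+$ and $P_-$ sum to the range of the accuracies, which is at least $8\epsilon$. For some $s$, the event "the chosen candidate has regret at least $4\epsilon$ under $P_s$" therefore has $P_0$-probability at least $1/2$. By Markov's inequality its $P_s$-probability is at most $1/4$. By Pinsker's inequality, the expected log-likelihood ratio of the whole run under $P_0$, against $P_s$, is at least $1/8$.

The likelihood ratio is $\prod_{t:\,y_t=s}\mu(C_t)/\mu'(C_t)$, where $C_t$ is the set of tissues consistent with the results on tissue $t$. Write $L=L_{g,T}$ and $u=\eta(L-1)$. Then $\mu'(C)/\mu(C)=1+u$ and $Eu=0$. Conditioning as in the first paragraph, and adding the nonnegative terms with $y_t\ne s$, we obtain
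$$\sum_T\Lambda(T)\,E[u-\ln(1+u)]\ge1/8 .$$
Since $u\ge-1/3$, we have $u-\ln(1+u)\le\min(u^2,|u|)$. This gives (1). Also $\min(u^2,|u|)\le3\eta(\sqrt L-1)^2$, as is seen by using $u^2$ when $L\le4$ and $|u|$ otherwise. Since $E(\sqrt L-1)^2=2(1-E\sqrt L)$, this gives (2).

If the strategy is non-contingent, $\Lambda$ does not depend on $\mu$. We may then apply (1) to the distribution $(\alpha+\beta)/2$ with the same weights. Writing $a=\alpha(C)$ and $a'=\beta(C)$, we get
$$\frac1{8\eta^2}\le\sum_T\Lambda(T)\sum_C\frac{(a-a')^2}{2(a+a')}\le\sum_T\Lambda(T)\sum_C(\sqrt a-\sqrt{a'})^2 .$$
Under $\mu$ itself, $1-E\sqrt L=\frac12\sum_C(\sqrt a-\sqrt{\mu(C)})^2$, and
$$\left|\sqrt a-\sqrt{\mu(C)}\right|=\frac{(1-p_g)|a-a'|}{\sqrt a+\sqrt{\mu(C)}}\ge\frac{|\sqrt a-\sqrt{a'}|}4 .$$
The last claim follows. ∎

### 3.2 Accumulating Small Gains

Lemma 5 applies to every $\mu$, including every posterior. This lets us use it repeatedly on one tissue. For a nonnegative function $\phi$ of distributions, define the *gain* of $T$ at $\mu$ as $\phi(\mu)-E\,\phi(\mu|C)$.

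**Lemma 6** *Let $\rho$ be positive and nondecreasing on $(0,\infty)$. Suppose that whenever $\phi(\mu)>0$, some $T$ has gain that is positive and at least $\rho(\phi(\mu))\,c_\mu(T)$. Then for every $\mu$ and $\gamma>0$, some protocol reaches a posterior with $\phi\le\gamma$ with probability one, at expected cost at most $\Psi(\phi(\mu))$, where*
$$\Psi(z)=\int_0^z\frac{dt}{\rho(\max(t,\gamma))}.$$

*Proof.* Use induction on the size of the support of $\mu$. If $\phi(\mu)\le\gamma$, stop. Otherwise run $T$. Its gain $\Delta$ is positive, so it splits the support, and the inductive hypothesis applies at each leaf. Since $\Psi$ is concave, the total expected cost is at most
$$c_\mu(T)+\Psi(\phi(\mu))-\Delta/\rho(\phi(\mu))\le\Psi(\phi(\mu)).\qquad∎$$

*Proof of the lower bounds in Theorems 1 and 2.* We first bound $W$. Fix $w$ and take $\phi=\sum_gw_g\,p_g(1-p_g)$. The gain of $T$ is $\sum_gw_g\,p_g^2\,E(L_{g,T}-1)^2\ge0$. By (1) and Jensen's inequality, the $\Lambda$-weighted sum of the gains is at least $\phi^2/(8\eta^2)$. The weighted sum of the costs is at most $b$. So Lemma 6 applies with $\rho(z)=z^2/K$, where $K=8\eta^2b$, and gives expected cost at most $2K/\gamma$.

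Given $S>0$, set $\gamma=8K/S$ and run this protocol. If it finishes within cost $S$, guess the likelier value of each bit, with weighted error at most $2\gamma$. Otherwise stop it just before its cost would exceed $S$. This happens with probability at most $1/4$. In that case run the best protocol of cost $S$ for the current posterior. We obtain
$$e(2S)\le16K/S+e(S)/4 .$$
Multiplying by $2S$ and taking suprema gives $W\le32K+W/2$. Thus
$$W=O(\epsilon^2b).\tag3$$

To bound $R$, take $\phi=\sum_g\sqrt{p_g}\le m$. The gain of $T$ is at least $\sum_g\sqrt{p_g}\,(1-E\sqrt{L_{g,T}})\ge0$. By (2), Lemma 6 applies with $\rho(z)=z/K'$, where $K'=48\eta b$. With $\gamma=1/3$, the expected cost is at most $K'(1+\ln 3m)$. At the end, the likelier values are all correct except with probability $\sum_gp_g\le\phi^2\le1/9$.

Cut the protocol off at five times this cost bound. Its error is then at most $1/9+1/5<1/3$. Since $\mu$ was arbitrary, the minimax principle gives $R=O(\epsilon b\log n)$. For a non-contingent strategy we may take $K'=256\eta^2b$, which gives $R=O(\epsilon^2b\log n)$. ∎

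## 4 Algorithms and Approximability

### 4.1 Multilevel-Robin

Our first algorithm runs rough protocols on many tissues and corrects them with better protocols on fewer tissues, as in multilevel Monte Carlo [Gil08]. It needs protocols that are accurate for *every* bit under the unknown population, whereas $W$ only controls a weighted average over bits. We learn such protocols by multiplicative weights [FS99]. This training is the only contingent step, and it accounts for the term $R/\epsilon$.

For a randomized protocol $A$, let $\delta(A)$ be the largest, over all bits, of its error probability on a fresh tissue from $P$.

**Lemma 7** *For $0<\gamma\le1/2$, a budget of*
$$O\big(\log n\,(W/\gamma^2+R\log(1/\gamma)/\gamma)\big)$$
*suffices to produce a protocol $A$ of cost at most $W/\gamma$ with $E\,\delta(A)\le9\gamma$.*

*Proof.* Give each bit weight 1 and proceed for $M=\lceil(\ln m)/\gamma\rceil$ rounds. In round $t$, let $A^{(t)}$ be the protocol of Proposition 4.1 for the current normalized weights. On a fresh tissue, run both $A^{(t)}$ and the protocol of Proposition 4.2. Double the weight of each bit on which they disagree. At the end, let $A$ be the uniform mixture of the $A^{(t)}$. The budget is as claimed.

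Let $D_g$ count the disagreements on $g$. Let $\Pi_g$ be the sum, over rounds, of the conditional probability of such a disagreement given the past. Each round multiplies the total weight by at most $1+2\gamma$ in expectation, so
$$E\sum_g2^{D_g}\le m\exp(2\gamma M).$$
An indicator $Z$ of mean $p$ has $E2^{-Z}\le\exp(-p/2)$, so also
$$E\sum_g2^{-D_g}\exp(\Pi_g/2)\le m .$$
Cauchy–Schwarz gives $E\sum_g\exp(\Pi_g/4)\le m\exp(\gamma M)$. By Jensen's inequality, $E\max_g\Pi_g\le4(\ln m+\gamma M)\le8\gamma M$. Finally, $\delta(A)\le\max_g\Pi_g/M+\gamma$. ∎

Let $J=\lceil\log(1/\epsilon)\rceil$, so that $I\le J$. *Multilevel-Robin* has three steps.

**1.** Let $A_0$ buy nothing and guess 0 for all bits. For $1\le l\le I$, obtain $A_l$ from Lemma 7 with $\gamma=2^{-l}$. For $I<l\le J$, take $A_l$ from Proposition 4.2 with $\gamma=2^{-l}$.

**2.** Put $\omega_l=1/I$ for $1\le l\le I$, and $\omega_l=2^{-(l-I)/2}$ for $l>I$. At each level $l=1,\dots,J$, run both $A_l$ and $A_{l-1}$ on $n_l=\lceil2^{-l}/(\epsilon^2\omega_l)\rceil$ fresh tissues. For each bit $g$, average $y(\hat g_l-\hat g_{l-1})$ over these tissues, where $\hat g_l$ is the guess of $A_l$. Let $Z_g$ be the sum of these $J$ averages.

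**3.** Perform step 2 independently $k$ times, where $k$ is the least odd integer that is at least $\log m+2$. Let $\hat\theta_g$ be the median of the values of $Z_g$. Give candidate 1 the score 0 and candidate $i\ge2$ the score $\hat\theta_{g_{i,+}}-\hat\theta_{g_{i,-}}$. Choose the highest score.

*Proof of the upper bounds in Theorems 1 and 2.* Write $\theta_g=E[y\,g(x)]$ and $\delta_l=\delta(A_l)$. Then $E\delta_l\le9\cdot2^{-l}$ for all $l$.

Condition on step 1. The mean of $Z_g$ telescopes to $E[y\hat g_J]$, which is within $\delta_J$ of $\theta_g$. A summand at level $l$ has second moment at most $\delta_l+\delta_{l-1}$. So the root mean square error of each $Z_g$ is at most
$$a=\delta_J+\Big(\sum_l(\delta_l+\delta_{l-1})/n_l\Big)^{1/2}.$$
For the median to be off by more than $ta$, at least half the copies must be. For $t\ge1$, Chebyshev's inequality bounds the probability of this by $(2/t)^k$. Hence
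$$E\max_g|\hat\theta_g-\theta_g|\le a\Big(4+m\int_4^\infty(2/t)^k\,dt\Big)\le5a .$$
The regret is at most four times this maximum. Averaging over step 1,
$$Ea\le9\epsilon+\epsilon\Big(27\sum_l\omega_l\Big)^{1/2}\le19\epsilon .$$
The regret is therefore $O(\epsilon)$.

We now count the cost. Since $2^I\le2/\epsilon$, step 1 costs $O(\log n\,(W/\epsilon^2+IR/\epsilon))$. In step 2, rounding up at most doubles $n_l$. A tissue at level $l\le I$ costs $O(2^lW)$, so these levels together cost $O(I^2W/\epsilon^2)$. Levels $l>I$ exist only if $2^I\ge n$. A tissue at such a level costs $O(lR+2^IW)=O(l\,2^IW)$, by Proposition 4.3. These levels therefore cost
$$O(W/\epsilon^2)\sum_{l>I}l\,2^{-(l-I)/2}=O(IW/\epsilon^2).$$
Step 2 is performed $O(\log n)$ times. Rescaling $\epsilon$ by a constant proves Theorem 1.

For Theorem 2, run the same algorithm with $I$ replaced by 0. There is then no training, so the strategy is non-contingent. The regret analysis is unchanged, and each performance of step 2 costs $O(R/\epsilon^2)\sum_l l\,2^{-l/2}=O(R/\epsilon^2)$. ∎

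### 4.2 Greedy-Robin

From here on we assume the hypotheses of Theorem 3. The tissues reaching a leaf form a box, that is, a product of sets of outcomes. The bit $g_{i,\sigma}$ is constant on each nonempty intersection of a leaf of $h_i$ with a leaf of $h_1$. We call these boxes the *cells* of that bit. They partition $X$, and all bits together have at most $N^2$ cells. Fewer than $N$ tests appear in the trees. Put $\lambda=1+2\ln N$.

While testing a tissue, call two cells of the same bit a *conflict* if they have different values and both are consistent with the results so far. When no conflict remains, all bits are known.

*Greedy-Robin* takes the tissues one at a time. While a conflict remains, it buys the unread test $j$ that maximizes
$$\frac1{c_j}\min_{a\in X_j}\#\{\text{conflicts removed by the result }x_j=a\}.$$
When it cannot afford its next purchase, it chooses a candidate maximizing the sum of $y f_i(x)$ over the completed tissues. This is the edge-cutting objective of [GKR10] with the worst-case greedy rule of [GB10]. The strategy uses no prior, and it uses the budget only to stop. There are at most $N^4$ conflicts, so each purchase takes polynomial time.

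The difficulty is to compare its spending with $W$. The following structural result does this. We prove it in Section 4.3.

**Proposition 8** *For every $x^*\in X$ there is a set of tests of cost $O(W\lambda^5)$ whose outcomes on $x^*$ determine all the bits.*

*Proof of Theorem 3.* Let $\Gamma=O(W\lambda^5)$ be the bound in Proposition 8. At any point in the testing of a tissue, extend the results to a tissue $x^*$ by giving each unread test an outcome that removes the fewest conflicts. This is possible because $X$ is a full product.

Apply Proposition 8 to $x^*$. Every remaining conflict contains a cell whose value differs from the value of its bit at $x^*$. That cell must exclude $x^*_j$ for some unread $j$ in the set given by the proposition. By averaging, some test $j$ removes at least a fraction $c_j/\Gamma$ of the conflicts, whatever its outcome.

The greedy test has the same property, and in particular costs at most $\Gamma$. After spending $s$ on a tissue, at most $N^4\exp(-s/\Gamma)$ conflicts remain. So each tissue is completed at cost at most $D=\Gamma(1+4\ln N)=O(W\lambda^6)$. In particular $R\le D$.

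At least $t_0=\lfloor b/D\rfloor$ tissues are completed. Suppose $t_0\ge1$. By the maximal form of Hoeffding's inequality, the probability that the running average of $y f_i(x)$ is off by $u$ or more at some time $t\ge t_0$ is at most $2\exp(-t_0u^2/2)$. A union bound over $i$ and integration over $u$ give regret
$$O\big(\sqrt{D\log n/b}\big)=O\big(\lambda^{3.5}\sqrt{W/b}\big).$$
This bound is trivial when $t_0=0$.

If $r^*(b)<1/100$, then (3) holds for every $\epsilon\in(r^*(b),1/100]$, so $\sqrt{W/b}=O(r^*(b))$. Otherwise the claimed ratio holds because regret never exceeds 1. ∎

### 4.3 Small Trees Have Cheap Joint Certificates

We now prove Proposition 8. The plan is to fix tests to their values in $x^*$ in phases, halving in each phase the cost of certifying any single bit. If a phase cannot be carried out cheaply, we plant many hard problems in one tissue and contradict the definition of $W$. To stop the planted problems from interfering, we track certificates at $x^*$ and also at a family of nearby points.

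**Lemma 9** *Take a family of at most $N^2$ nonempty sets of tests, with repetitions allowed, and let $K>0$. Either a set of cost at most $\lambda K$ meets them all, or some nonempty subfamily has each test $j$ in at most a fraction $c_j/K$ of its members.*

*Proof.* This is the greedy covering argument [Chv79]. If there is no such subfamily, repeatedly take a test $j$ that lies in more than a fraction $c_j/K$ of the sets not yet met. The tests before the last cost at most $K\ln N^2$ in total, and the last costs less than $K$. ∎

**Points and certificates.** Fix $x^*$, and write $\operatorname{supp}(x)=\{j:x_j\ne x_j^*\}$. For a cell $Q=\prod_jQ_j$, put
$$V(x,Q)=\{j:x_j\notin Q_j\},\qquad V_Q=V(x^*,Q).$$
Let $x^Q\in Q$ be obtained from $x$ by changing the coordinates in $V(x,Q)$, in some fixed way. Both $V(x,Q)$ and $\operatorname{supp}(x^Q)$ lie in $\operatorname{supp}(x)\cup V_Q$.

Let $U$ be a set of *frozen* tests. A cell is *live* if $V_Q\cap U=\emptyset$. An *$r$-point* is a tissue whose support lies in a union of at most $r$ sets $V_Q$ of live cells. Its support thus avoids $U$, and the only 0-point is $x^*$.

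For a tissue $x$ whose support avoids $U$, a *rival* of $(g,x)$ is a live cell of $g$ whose value differs from $g(x)$. Let $\tau_U(g,x)$ be the least cost of a set that meets $V(x,Q)$ for every rival $Q$. Such a set is a certificate: if $z$ agrees with $x$ on it and $\operatorname{supp}(z)$ avoids $U$, then $g(z)=g(x)$. Indeed, the cell of $g$ containing $z$ is live and cannot be a rival.

**Planting.** A *spot* is a triple $(g,x,\nu)$, where $\nu$ is the uniform distribution on a nonempty set of rivals of $(g,x)$. Write $\nu(j)=\Pr_{Q\sim\nu}[j\in V(x,Q)]$.

Given spots $(g_s,x_s,\nu_s)$ for $s=1,\dots,k$, independently draw $Q_s\sim\nu_s$ and fair switches $\zeta_s\in\{0,1\}$. Put $z_s=x_s$ if $\zeta_s=0$, and $z_s=x_s^{Q_s}$ otherwise. Thus $g_s(z_s)=g_s(x_s)\oplus\zeta_s$. The *planted tissue* $z$ takes its $j$-th coordinate from the first $z_s$ whose support contains $j$, or from $x^*$ if there is none.

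**Lemma 10** *Suppose that $\sum_s\nu_s(j)\le\kappa c_j$ for all $j$, and that $\frac1k\sum_s\Pr[g_s(z)\ne g_s(z_s)]\le1/8$. Then $k\le32\kappa W$.*

*Proof.* Let $\mu$ be the law of $z$, and let $w$ be the law of $g_s$ for a uniform $s$. Some deterministic protocol of cost at most $8W$ has error at most $1/8$. On average over $s$, it guesses $g_s(z_s)$ correctly with probability at least $3/4$.

Let $H$ be the set of tests it buys. Let $H_s$ be the set it would buy if $\zeta_s$ were reset to 0, which is independent of $(\zeta_s,Q_s)$. Changing $\zeta_s$ alters $z$ only within $V(x_s,Q_s)$. So if $H_s$ misses that set, the guess is the same for both values of $\zeta_s$. The probability of a correct guess is therefore at most
$$\frac12+\frac12E\sum_{j\in H_s}\nu_s(j)\le\frac12+E\sum_{j\in H}\nu_s(j),$$
where the inequality holds because $H=H_s$ when $\zeta_s=0$. Summing over $s$ gives $3k/4\le k/2+8\kappa W$. ∎

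With one spot we have $z=z_1$. So no spot has $\nu(j)\le c_j/(33W)$ for all $j$, and Lemma 9 gives
$$\tau_\emptyset(g,x)\le33\lambda W\quad\text{for all }g,x.\tag4$$

**Lemma 11** *Let $M=2^{12}\lambda^2W$ and $0<K\le33\lambda W$. Suppose that $\tau_U(g,x)\le K$ for all bits $g$ and all $(r+1)$-points $x$. Then we can freeze further tests of cost at most $2(r+1)\lambda M$ so that, for the new frozen set $U'$, we have $\tau_{U'}(g,x)\le K/2$ for all bits and all its $r$-points.*

*Proof.* Call a spot for $U$ *hard* if $x$ is an $r$-point and $\nu(j)\le2\lambda c_j/K$ for all $j$. If there is no hard spot, Lemma 9 lets us take $U'=U$. Otherwise, define the *footprint* of a spot to be the random set $F=\operatorname{supp}(x)\cup V_Q$, with $Q\sim\nu$.

Apply the minimax theorem to the finite game between hard spots and tests, with payoff $M\Pr[j\in F]/c_j$. One of the following holds.

(a) Some distribution over hard spots has $\Pr[j\in F]\le c_j/M$ for all $j$.

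(b) Some $u\ge0$ with $\sum_jc_ju_j=M$ has $E\sum_{j\in F}u_j>1$ for every hard spot.

We first rule out (a). Draw $k=\lfloor M/(16K)\rfloor$ spots independently from that distribution, and plant them. Since $M\ge16K$, we have $k\ge M/(32K)$.

Each $z_s$ is an $(r+1)$-point, so $g_s$ has a certificate at $z_s$ of cost at most $K$. This certificate is independent of the other footprints, and they meet it with probability at most $kK/M\le1/16$. If they do not meet it, then $z$ agrees with $z_s$ on it, and $g_s(z)=g_s(z_s)$. By Markov's inequality, the drawn spots satisfy the second hypothesis of Lemma 10 with probability at least $1/2$.

For each $j$, the variables $\xi_s=\nu_s(j)K/(2\lambda c_j)$ are independent and lie in $[0,1]$. Since $V(x,Q)\subseteq F$, their sum has mean at most $1/32$. Hence $E\exp(\sum_s\xi_s)\le\exp(2/32)<1.1$, and
$$\Pr\Big[\sum_s\xi_s>\lambda\Big]<1.1\exp(-\lambda)<\frac1{2N^2}.$$
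Tests absent from the trees have $\nu_s(j)=0$. So with probability above $3/4$, the first hypothesis of Lemma 10 holds with $\kappa=2\lambda^2/K$.

Some draw satisfies both hypotheses. Lemma 10 then gives $M/(32K)\le k\le64\lambda^2W/K$, which contradicts the choice of $M$.

So (b) holds. Call a live cell *heavy* if $\sum_{j\in V_Q}u_j\ge1/(r+1)$. Apply Lemma 9 to the sets $V_Q$ of the heavy cells, with parameter $2(r+1)M$. Its second alternative would give a family of heavy cells whose average $u$-weight is at most $1/(2(r+1))$, which is impossible. Hence a set of cost at most $2(r+1)\lambda M$ meets all these $V_Q$. Add it to $U$ to form $U'$. No heavy cell is live for $U'$.

Suppose that some $r$-point $x$ for $U'$ has $\tau_{U'}(g,x)>K/2$. Lemma 9 then yields a spot $(g,x,\nu)$ that is hard for $U$, with all its chosen rivals live for $U'$. Its footprint always lies in a union of at most $r+1$ sets $V_Q$ of cells that are live for $U'$, and so not heavy. Thus $\sum_{j\in F}u_j<1$ always, contrary to (b). ∎

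*Proof of Proposition 8.* Let $r_0=\lceil\log(33\lambda m)\rceil=O(\lambda)$. Starting from (4), apply Lemma 11 for $r=r_0-1,\dots,0$, halving $K$ each time. The frozen tests cost $O(r_0^2\lambda M)=O(W\lambda^5)$ in all. At the end, $\tau_U(g,x^*)\le W/m$ for each of the $m$ bits. Adding their certificates costs at most $W$ more, and the resulting set determines every bit. ∎

### 4.4 Summary

Table 1 collects the budgets that suffice for regret $\epsilon$.

| Strategy | Instances | Budget, up to logarithms | Optimal, up to logarithms, among |
|---|---|---|---|
| Every test on every tissue | All | $\sum_jc_j/\epsilon^2$ | — |
| Multilevel-Robin without training | All | $R/\epsilon^2$ | Non-contingent strategies |
| Multilevel-Robin | All | $W/\epsilon^2+R/\epsilon$ | All strategies |
| Greedy-Robin | Trees on a full product | $W/\epsilon^2$ | All strategies |

Table 1: Worst-case budgets. The logarithms are of $n$, or of $N$ in the last row.

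## 5 Related work

The problem comes from [MLG04], and the model of free labels and purchased features from [LMG03]. For independent coins with given priors, Guha and Munagala [GM07] obtained constant-factor approximations to the expected quality of the chosen coin; see [Guh26] for recent improvements. Those guarantees are specific to the prior, and do not cover shared tests.

For $n$ unit-cost coins, the worst-case number of flips needed to find an $\epsilon$-best coin with constant confidence is of order $n/\epsilon^2$ [EMM02, MT04]. Chen, He and Zhang [CHZ23] found the exact order when coins come in disjoint groups and one probe reveals a whole group. These results are sharper than ours in their logarithmic factors. They treat the candidates as black boxes, with a fixed rule saying which are observed. Our bounds are for the given functions, and allow every way of inferring or approximating their predictions. In Example 3, each candidate depends on all $d$ tests, yet about $\sqrt d/\epsilon^2$ purchases suffice for small $\epsilon$.

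Learning from few attributes per example goes back at least to [BD98]. For linear predictors, [CSS11] and [HK12] give algorithms and lower bounds, and [CSS11] includes a lower bound of order $d/\epsilon$ under a global budget. These results concern particular classes. General frameworks for interactive decision making [FKQR21] bound the difficulty of a problem by a variational quantity over statistical models. Lemma 5 is a change-of-measure argument of the same kind. What we add is an answer in terms of two query complexities, neither of which involves labels or $\epsilon$.

The closest technical precedents are in query complexity. Ben-David and Blais [BB20] and Bassilakis et al. [BDG+20] show, for one Boolean function, that on suitable hard distributions neither weak guesses nor many samples give a shortcut to evaluating it. The idea of accumulating Hellinger distance per unit cost, which we use in Section 3.2, is from [BB20]. For a bounded number of functions, $W$ and $R$ agree up to constants by Proposition 4.3. The second term of Theorem 1, and the value of contingency, appear only with many candidates.

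For a single function, greedy covering has been used to relate query complexity to fractional block sensitivity and measures of size [KLMY21, CDM+23]. Inequality (4) is in that spirit. Proposition 8 requires more, because the hard inputs of different trees must be made to coexist in one tissue.

## 6 Future Work and Contributions

Several questions remain. We have not tried to optimize the exponent in Theorem 3. The factors of $\log n$ in Theorem 1 are mild for a list of candidates, but not for an exponentially large class, so a tight formula for general budgeted learning is still open. We also do not know whether the contingent strategy of Section 4.1 can be made efficient for succinctly described candidates.

**Contributions:** We determined, up to polylogarithmic factors, the worst-case budget for choosing among any finite set of binary classifiers with shared, costly tests and free labels. We identified how much of that budget contingency can save. For explicit decision trees over unrestricted outcomes, we showed that the saving is only polylogarithmic in their total size, and gave an efficient strategy with nearly optimal worst-case regret.
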